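# The Limits of Size-Aware Splitting: Zero-wait Thresholds for Heavy-Tailed Multiserver Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced Splitting gives each class of multiserver jobs a fixed share of the servers, proportional to its demand. Anselmi and Doncel analyzed it up to the Halfin–Whitt regime and asked whether refining the classes by job size lowers delay. We determine the spare capacity $\delta$ that a system of size $N$ needs for its mean waiting time to vanish, when scheduling is nonpreemptive and sizes are reported through a fixed number $m$ of labels. We assume Poisson arrivals, $C$ fixed classes, and service-time densities of order $x^{-a-1}$ on $[1,\infty)$, with $1<a<2$. Put $b=2-a$.

For $1\ll\delta\ll\sqrt N$, the best static partition with $O(\delta)$ shared servers has zero wait exactly when $\delta\gg N^{b^m/(1+b^m)}$. In the same range, a *balanced* partition by size intervals, with last cutoff $x\le\delta^{1/(a-1)}$, has $\Omega(x^b)$ times the mean wait obtained by ignoring sizes. Over all labelings and all nonpreemptive policies, the optimal exponent of $\delta$ is $\max(\gamma,0)$, where
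$$\gamma=\frac{2-a}{3-a}-\frac{2}{(a-1)(3-a)}\left[\Big(\frac{1+a}{a(3-a)}\Big)^{C(m-1)}-1\right].$$
As $a\downarrow1$, $\gamma\to1/2$. Hence, with boundedly many labels, no nonpreemptive zero-wait guarantee covering all finite-mean service laws can improve on the Halfin–Whitt exponent.

**Index Terms.** Multiserver jobs, zero-wait, size-aware scheduling, heavy tails, lower bounds.

## 1 Introduction

In the multiserver-job model, a job holds several servers throughout its execution. The model describes computing clusters, where preemption is costly and running times are both highly variable and poorly known. A basic design goal is the *zero-wait property*: the mean waiting time should vanish as the system grows.

Anselmi and Doncel [1] pursue this goal with Balanced Splitting. Each class receives dedicated servers in proportion to its demand, and a few *helpers* are shared. They show that the fraction of jobs served by helpers vanishes at fixed load and in the Halfin–Whitt regime [2], where the spare capacity is of order $\sqrt N$. Their bounds depend on the service laws only through their means. In closing, they conjecture that delay improves if the balanced partition also separates jobs by service-time intervals.

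### 1.1 Scheduling policies and positioning

We let each job carry one of $m$ size labels and compare three families of nonpreemptive policies:

- *Balanced partitions* by size intervals, as proposed in [1].
- *Static partitions* with arbitrary shares and arbitrary labels.
- *Arbitrary policies*, which may move servers freely between labels and classes.

The *zero-wait exponent* of a family is the infimum of the $\gamma'>0$ for which it can achieve zero wait with spare capacity $N^{\gamma'}$. Table 1 lists these exponents.

| Family | Exponent | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| Balanced intervals, last cutoff at most $\delta^{1/(a-1)}$ | $b/(1+b)$ | $1/3$ | $1/3$ | $1/3$ |
| Static, $O(\delta)$ helpers | $b^m/(1+b^m)$ | $1/3$ | $1/5$ | $1/9$ |
| All nonpreemptive policies | $\max(\gamma,0)$ | $1/3$ | $1/27$ | $0$ |

*Table 1. Zero-wait exponents for Pareto-type service times of index $a=2-b\in(1,2)$. The numbers are for one class and $a=3/2$.*

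### 1.2 Filtered Splitting

Under heavy tails, the work demanded in a window of length $u$ fluctuates by about $\sqrt{Nu^{3-a}}$. Whatever the spare capacity cannot absorb must wait. It is cheapest to delay long jobs, because few of them hold much work. However, a nonpreemptive scheduler can take servers away from long jobs only as fast as those jobs complete. This suggests the following policy, which attains the last row of Table 1.

> **Filtered Splitting.** Measure how many more jobs are still running than their start times predict. Use moving averages to divide this signal into bands of time scales. Let each size interval absorb one band by varying its server quota, with slower bands going to longer jobs.

### 1.3 Main contribution

We address the following question.

> *With a bounded amount of size information and no preemption, how far beyond the Halfin–Whitt regime can the zero-wait property hold?*

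For Pareto-type service times with infinite variance, Theorem 3 gives the exact exponent. For $1\ll\delta\ll\sqrt N$, Theorem 1 gives the optimal mean wait of static partitions up to constants. Theorem 2 shows that, under the cutoff restriction in Table 1, the balanced refinement proposed in [1] gains at most a constant factor and can lose an unbounded one. All three lower bounds come from one inequality, Proposition 1.

## 2 Review of earlier results

- **Multiserver jobs.** For exponential service times, Wang, Xie and Harchol-Balter [3] bound the queueing probability of first-come first-served (FCFS). Hong and Wang [4] find the optimal order of the mean wait, again for exponential service times.
- **Lighter tails.** With $2+\varepsilon$ moments, the bounds of Goldberg and Li [5] give a static partition a mean wait $O(1/\delta)$. Any diverging spare capacity then suffices without size information, which is why we study infinite variance.
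- **Heavy tails.** The closest many-server result is [6], which finds the tail of the scaled FCFS queue length for Pareto-type service in the Halfin–Whitt regime. Extrapolating it predicts the case $m=1$ of Theorem 1 under FCFS. Our contribution concerns size labels and arbitrary policies. For a fixed number of servers, [7] studies FCFS delay tails, and [8] optimizes response-time tails using preemption and exact sizes.
- **Size intervals.** Assigning size intervals to single servers goes back to [9]. The value of unbalancing their loads is studied in [10], [11]. Our static cutoffs resemble those of Bachmat and Sarfati [11] for bounded Pareto sizes.
- **Coarse advice.** Scheduling with little size information is studied in [12], [13], [14]. We know of no earlier many-server zero-wait threshold as a function of the number of labels.

Two ingredients of our upper bounds are borrowed. They are the FCFS comparison of Gamarnik and Goldberg [15] and the convolution equation of Reed [16], of which (10) below is a version.

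## 3 Framework

### 3.1 Multiserver-job queueing model

As in [1], there are $k$ servers, Poisson arrivals of rate $\lambda$, and $C$ classes with fixed positive probabilities and fixed service laws. Server needs are fixed integer multiples of $f_k=o(k)$. We count servers in blocks of $f_k$, so that the system has size $N=k/f_k\to\infty$ and the needs are constants.

The load is $\rho\in[1/2,1)$, so $\lambda\asymp N$. The *spare capacity* is $\delta=(1-\rho)N$.

**Assumption 1.** For some $a\in(1,2)$, the service time of every class is at least 1, and its density on $[1,\infty)$ lies between two positive multiples of $x^{-a-1}$.

This assumption holds throughout, and $b=2-a$.

A *labeling* gives each job one of at most $m$ labels, as a function of its class, its service time and independent randomness. The number $m$ is fixed, but the labeling may depend on $N$ and $\lambda$. An *interval labeling* cuts the service times of each class into intervals.

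A *type* is a pair (class, label). Type $j$ has arrival rate $\lambda_j$, need $n_j$, service time $D_j$ with mean $d_j$, and offered load $R_j=\lambda_jd_j$. Thus $\sum_jn_jR_j=N-\delta$. Let $Q_j(t)$ and $B_j(t)$ be the numbers of type-$j$ jobs waiting and in service. The system starts empty, and all processes vanish at negative times.

A policy is *admissible* if it is nonpreemptive and uses only the model parameters, the past arrivals and their types, past completions, and independent randomness. We may therefore draw each service time from the law of its type when the job starts.

### 3.2 Partitioning the servers

An admissible policy is a *splitting policy with $h$ helpers* if all but $h$ servers lie in fixed disjoint sets $\mathcal A_j$, where $\mathcal A_j$ serves only type $j$. Its scheduling rule is otherwise arbitrary.

It is *balanced* if $h=O(1)$ and $|\mathcal A_j|\le n_jR_j/\rho$ for all $j$. The partition of [1, Section 3.2], applied to types, is balanced.

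### 3.3 Problem statement

Following Little's law, we define the mean waiting time as
$$W=\limsup_{T\to\infty}\frac1{\lambda T}\int_0^T\sum_j\mathbb E Q_j(t)\,dt .$$

**Problem 1.** For each family of policies, find the spare capacity needed to make $W\to0$ as $N\to\infty$.

## 4 Main results

### 4.1 Preliminaries

The letters $c$ and $K$ denote positive constants that may change between uses. They depend only on the fixed model data and on constants in the hypotheses. All bounds are for sufficiently large $N$.

We use two known results.

**Lemma 1 (Freedman [17]).** Let $S$ be a sum of martingale differences, each at most $M$, whose conditional variances add up to at most $V$. Then, for $z,p>0$,
$$\mathbb P(S\ge z)\le e^{-z^2/(2V+Mz)},\qquad\text{and}\qquad \mathbb P(S\ge z)\le (epV/z^2)^p\quad\text{if }z\ge pM .$$

The second bound is the Bennett form $(eV/(Mz))^{z/M}$ with $M$ raised to $z/p$. Both bounds also hold for centered sums over a Poisson process.

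**Lemma 2 ([15, Theorem 3 and Lemma 2]).** In an initially empty FCFS M/GI/$s$ queue, the number of waiting jobs at any time is stochastically at most $\sup_{t\ge0}\big(A(t)-\sum_{i=1}^s\mathcal N_i(t)\big)$. Here $A$ is the arrival process, the $\mathcal N_i$ are stationary renewal processes with the service law, and all these processes are independent.

### 4.2 Static partitions

Define
$$w_m=\frac1\delta\Big(\frac N{\delta^2}\Big)^{b^m/(1-b^m)}.$$

**Theorem 1.** Let Assumption 1 hold, with $\delta\to\infty$ and $\delta=o(\sqrt N)$.

(a) Every labeling and every splitting policy with $O(\delta)$ helpers satisfy $W\ge cw_m$.

(b) Some interval labeling and some partition, with FCFS in each set and no use of helpers, satisfy $W\le Kw_m$.

In this range, such splitting policies can therefore achieve zero wait if and only if $\delta/N^{b^m/(1+b^m)}\to\infty$.

### 4.3 Balanced partitions

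**Theorem 2.** Let the hypotheses of Theorem 1 hold. Consider an interval labeling in which the last interval of some class is $[x,\infty)$, with $1\le x\le\delta^{1/(a-1)}$. Every balanced policy satisfies
$$W\ge c\,x^{b}\,w_1 .$$
With a single label, a balanced partition with FCFS in each set and unused helpers satisfies $W\le Kw_1$.

Up to constants, the restriction on $x$ says that the longest jobs are entitled to at least one spare server. It holds for every fixed cutoff. For larger cutoffs, rounding and helpers determine the spare capacity of those jobs, and we make no claim.

### 4.4 Arbitrary nonpreemptive policies

Put
$$\Phi(v)=\frac{(1+a)v+2}{a(3-a)},\qquad \Gamma(v)=\frac{2-a-(a-1)v}{3-a}.$$
Let $v_0=0$ and $v_{i+1}=\Phi(v_i)$, so that
$$v_i=\frac2{(a-1)^2}\left[\Big(\frac{1+a}{a(3-a)}\Big)^i-1\right].$$
Let $\kappa=C(m-1)$ and $\gamma=\Gamma(v_\kappa)$.

**Theorem 3.** Let Assumption 1 hold.

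(a) If $\gamma>0$ and $\delta=O(N^\gamma)$, then every labeling and every admissible policy satisfy $W\ge c$.

(b) If $\delta\ge N^{\gamma'}$ for a fixed $\gamma'>\max(\gamma,0)$, then some interval labeling and some admissible policy satisfy $W\to0$.

Each $v_i$ stays bounded as $a\downarrow1$, so $\gamma\to1/2$. This gives the following limit on any distribution-free extension of [1].

**Corollary 1.** For all $C$, $m$ and $\varepsilon>0$, there is a fixed Pareto service law with finite mean for which no labeling and no admissible policy achieve zero wait with $\delta=O(N^{1/2-\varepsilon})$.

## 5 Proofs of the main results

We first bound the fluctuations that any policy can absorb. The lower bounds follow by finding a large gap among the mean service times of the types. For the upper bounds, we choose cutoffs that leave no such gap. Throughout,
$$\sigma(u)=\sqrt{Nu^{3-a}} .$$

### 5.1 Connection with the infinite-server queue

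**Proposition 1.** Consider an admissible policy with $W<\infty$ and sets of types $J\subseteq J'$. Suppose that the jobs of $J'$ never hold more than $\sum_{j\in J'}n_jR_j+\Delta$ servers, and that $d_j\le z$ for all $j\in J$. Then $\Delta\ge0$ and, for every $\tau>0$,
$$c\sqrt V\le(\Delta+1)\tau+\tau^2\!\!\sum_{j\in J'\setminus J}\!\!\lambda_j+zNW,\qquad V:=\tau\sum_{j\in J}\lambda_j\,\mathbb E[\min(D_j,\tau)^2].\tag{1}$$

The three terms account for idle servers, servers taken from other types, and waiting jobs.

*Proof.* Fix $N$ and a horizon $T$. For a job arriving before $T$, let $n$ be its need, $D$ its service time and $w$ its wait up to time $T$. Since $w$ is determined before $D$ is drawn,
$$\mathbb E\sum_{\text{type-}j\text{ jobs}}wD=d_j\int_0^T\mathbb EQ_j .\tag{2}$$

*Step 1: idle capacity.* Compare the policy with the infinite-server schedule, which starts every job on arrival. Consider the amount by which the work done on $J'$ up to time $t$ falls short of the work done in that schedule. Each job contributes at most $nwD$ to the integral of this shortfall over $[0,T]$. By (2), the expected shortfall has bounded time averages. It is therefore bounded along some sequence $T\to\infty$.

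Let $B$ and $B'$ be the numbers of servers held by $J$ and by $J'\setminus J$, and let
$$I=\sum_{j\in J'}n_jR_j+\Delta-B-B'\ge0 .$$
The infinite-server schedule does expected work $T\sum_{J'}n_jR_j+o(T)$. Hence $T^{-1}\int_0^T\mathbb EI\to\Delta$ along our sequence. In particular $\Delta\ge0$, so (1) is trivial if $V<\tau^2$. Assume $V\ge\tau^2$.

*Step 2: a test function.* Let $g$ interpolate linearly between $(0,0)$, $(\tau,1)$, $(3\tau,-1)$ and $(4\tau,0)$, and vanish elsewhere. Its primitive $G$ is supported on $[0,4\tau]$, with $0\le G\le\tau$. Write $\langle f\rangle_t=\int g(u-t)f(u)\,du$. This vanishes when $f$ is constant.

A job running on $[s,s+D)$ contributes $n\phi(s-t,D)$ to the bracket of an occupancy process, where $\phi(s,D)=G(s+D)-G(s)$. We have $|\phi|\le\tau$ and
$$\int|\phi|\,ds\le8\tau^2,\qquad\int|\partial_s\phi|\,ds\le4D,\qquad\int\phi^2\,ds\ge c\tau\min(D,\tau)^2.\tag{3}$$
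The second bound holds because $g$ has total variation 4. For the third, rescale to $\tau=1$. The integral is then continuous and positive for $D>0$, asymptotic to $D^2\int g^2$ at zero, and constant for $D\ge4$.

Let $B^\infty$ be the occupancy of $J$ in the infinite-server schedule. Then $\langle B^\infty\rangle_t$ is a Poisson sum with terms bounded by $K\tau$. By (3), its variance $V_t$ is at least $cV$ for large $t$. Its fourth central moment is at most $3V_t^2+K\tau^2V_t\le KV_t^2$. By Hölder's inequality, its mean absolute deviation is at least $c\sqrt V$. Thus $\mathbb E|\langle B^\infty\rangle_t|\ge c\sqrt V$.

*Step 3: decomposition.* We have
$$\langle B^\infty\rangle_t=-\langle I\rangle_t-\langle B'\rangle_t+\langle B^\infty-B\rangle_t .$$
Integrate absolute values over $t\in[0,T-4\tau]$. Only times up to $T$ matter, so later starts may be moved to $T$.

The first term contributes at most $2\tau\int_0^TI$. By (3), the second contributes at most $8n\tau^2$ per job of $J'\setminus J$, and the third at most $4nwD$ per job of $J$. Take expectations, divide by $T$, and apply (2) and Step 1. ∎

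**Lemma 3.** There are constants $K_0,c_0>0$ such that every labeling has the following properties.

(i) $\lambda_j\le KNd_j^{-a}$ for every type.

(ii) Every class has a type with $d_j\le K_0$.

(iii) If $1\le x\le\tau$ and the class-1 types outside $J$ have total rate at most $c_0Nx^{-a}$, then $V\ge c_0N\tau x^b$.

*Proof.* If type $j$ has probability $p$ within its class, then $pd_j\le\int_0^\infty\min(p,Kx^{-a})\,dx\le Kp^{1-1/a}$. This gives (i), and also (ii) because some label has $p\ge1/m$.

For (iii), choose $c_0$ so that class-1 jobs longer than $x$ arrive at rate at least $2c_0Nx^{-a}$. Those with a type in $J$ then arrive at rate at least $c_0Nx^{-a}$. ∎

### 5.2 Proof of Theorem 1

Define $\xi_0=1$ and $\xi_{i+1}^b=\delta w_m\xi_i$. Then $\xi_{i+1}/\xi_i\to\infty$ and $\xi_m^{1-b}=N/\delta^2$. For $0\le i<m$, set $T_i=N\xi_{i+1}^b/\delta^2$. It follows that
$$T_i\ge\xi_{i+1},\qquad T_{m-1}=\xi_m,\qquad\delta T_i=Nw_m\xi_i .\tag{4}$$

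**Part (a).** Assume $W<\infty$. At most $m-1$ class-1 types have a mean above $K_0$. So for some $i<m$, none has its mean in $(K_0\xi_i,K_0\xi_{i+1}]$. Let $J=J'$ consist of the class-1 types with mean at most $z=K_0\xi_i$.

The first assertion of Proposition 1, applied to the complement of $J$, gives $\sum_{j\notin J}|\mathcal A_j|+h\ge\sum_{j\notin J}n_jR_j$. Hence we may take $\Delta=\delta+h=O(\delta)$ for $J$.

Let $\tau=\theta T_i$ and $x=\theta\xi_{i+1}$ for a small constant $\theta$. By Lemma 3(i) and (iii), $V\ge c\theta^{1+b}(\delta T_i)^2$. Dividing (1) by $\delta T_i$ gives
$$c\,\theta^{(1+b)/2}\le K\theta+KW/w_m .$$
Since $b<1$, a small enough $\theta$ proves (a).

**Part (b).** We first bound a single FCFS queue.

**Lemma 4.** Consider FCFS M/GI/$s$ queues with arrival rate $\lambda'$, service time $D\ge x$ and mean $d\le Kx$. Suppose that $\Delta=s-\lambda'd\to\infty$ and $\Delta\le\lambda'd$. Suppose also that $T\ge x$ satisfies
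$$\lambda'\,\mathbb E[D\min(D,\ell)]\le K\Delta^2T^{1-b}\ell^b\quad\text{for all }\ell\ge T.\tag{5}$$
Then the mean number of waiting jobs is at most $K\Delta T/x$ at all times.

*Proof.* Let $\zeta(t)=\sum_{i=1}^s(t-d\mathcal N_i(t))$. By Lemma 2, $d$ times the mean number waiting is at most
$$\mathbb E\sup_t\big(dA(t)-\lambda'd\,t-\Delta t/2\big)+\mathbb E\sup_t\big(\zeta(t)-\Delta t/2\big).$$
By the Pollaczek–Khinchine formula, the first term equals $\lambda'd^2/\Delta$. This is at most $K\Delta T$, by (5) with $\ell=T$.

For the second term, let $\mathcal R$ be the renewal function, counting a renewal at zero. The standard variance formula [18] is
$$\operatorname{Var}\mathcal N_i(t)=\frac2d\int_0^t\Big(\mathcal R(u)-\frac ud-\frac12\Big)du .$$
Lorden's inequality [19] bounds the renewal function of a variable $X$ by $u/\mathbb EX+\mathbb E[X^2]/(\mathbb EX)^2$. Apply it to $X=\min(D,\ell)$, which has more renewals than $D$. For $u\le\ell$ and $\ell\ge T$, we get
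$$\mathcal R(u)-\frac ud\le\frac{\ell\,\mathbb E(D-\ell)^++\mathbb E[X^2]}{x^2}=\frac{\mathbb E[D\min(D,\ell)]}{x^2}.$$
Together with (5), this gives
$$\operatorname{Var}\zeta(2^{-i}\ell)\le K(\Delta\ell)^2(T/\ell)^{1-b}\,2^{-i}.$$

Choose $z_i=c\Delta\ell\,2^{-i/3}$ with $\sum_{i\ge1}z_i=\Delta\ell/4$. Suppose that $\sup_{t<\ell}\zeta(t)>\Delta\ell/4$. By binary expansion and right continuity, $\zeta$ then increases by more than $z_i$ on some dyadic interval of length $2^{-i}\ell$.

Each such increment is a sum of independent centered terms, each at most $2^{-i}\ell$. As $\Delta\to\infty$, Lemma 1 applies with $p=\max(4,2/(1-b))$. Therefore
$$\mathbb P\Big(\sup_{t<\ell}\zeta(t)>\frac{\Delta\ell}4\Big)\le\sum_{i\ge1}2^i\big(K(T/\ell)^{1-b}2^{-i/3}\big)^p\le K(T/\ell)^2 .$$
If this event occurs for no $\ell=2^nT$ with $n\ge n_0$, then $\sup_t(\zeta(t)-\Delta t/2)\le2^{n_0}\Delta T$. The supremum thus exceeds $2^{n_0}\Delta T$ with probability at most $K4^{-n_0}$, and its mean is at most $K\Delta T$. ∎

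Now cut every class at $\xi_1,\dots,\xi_{m-1}$. Give type $j$ exactly $\lfloor R_j+\delta/\sum_ln_l\rfloor$ groups of $n_j$ servers. A type with left endpoint $\xi_i$ has $d_j\asymp\xi_i$ and $R_j\asymp N\xi_i^{1-a}\ge\delta^2$.

For $i<m-1$, the left side of (5) is at most $KN\xi_{i+1}^b=K\delta^2T_i$. For $i=m-1$, it is at most $KN\ell^b=K\delta^2T_{m-1}^{1-b}\ell^b$. So Lemma 4 applies with $T=T_i$. By (4), every type has mean queue length at most $KNw_m$. ∎

### 5.3 Proof of Theorem 2

Assume $W<\infty$. Let $J=J'$ consist of the type $j$ with interval $[x,\infty)$. It has $d_j\le Kx$ and $R_j\le KNx^{1-a}$. Balance and the restriction on $x$ allow us to take
$$\Delta+1=n_jR_j(1/\rho-1)+O(1)\le K\delta x^{1-a}.$$

Let $T=(N/\delta^2)^{1/(a-1)}\to\infty$, so that $\sigma(T)=\delta T=Nw_1$. Take $\tau=\theta x^2T\ge x$. Every job of this class that is longer than $\tau$ has type $j$, so $V\ge c\sigma(\tau)^2$. Then (1) reads
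$$c\,\theta^{(3-a)/2}x^{3-a}\delta T\le K\theta x^{3-a}\delta T+KxNW .$$
A small constant $\theta$ gives $W\ge cx^{2-a}w_1$.

Now take a single label. Since $\sum_jn_jR_j/\rho=N$, balance forces $|\mathcal A_j|=n_jR_j/\rho-O(1)$. Each class therefore has spare capacity of order $\delta$, and Lemma 4 gives $W\le K\delta T/N=Kw_1$. ∎

### 5.4 Proof of Theorem 3(a)

Direct substitution shows that $u=N^{(1+2v)/(3-a)}$ satisfies
$$\sigma(u)=N^{1+v},\qquad\sigma(u)/u=N^{\Gamma(v)},\qquad\sigma(u)/u^2=N^{1-a\Phi(v)}.\tag{6}$$

Assume $W<\infty$. By Lemma 3(ii), at most $\kappa$ types have a mean above $K_0$. So for some $i\le\kappa$, no type has its mean in $(K_0N^{v_i},K_0N^{v_{i+1}}]$. Let $J$ consist of the types with mean at most $z=K_0N^{v_i}$. Let $J'$ contain all types, and let $\Delta=\delta$.

Take $u$ from (6) with $v=v_i$, and set $\tau=\theta u$. By Lemma 3(i),
$$\sum_{j\notin J}\lambda_j\le KN^{1-av_{i+1}}=K\frac{\sigma(u)}{u^2}=KN^{-\Gamma(v_i)}\cdot Nu^{-a}.$$
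Since $\Gamma(v_i)\ge\gamma>0$, this is $o(N\tau^{-a})$. Lemma 3(iii) then gives $V\ge c\sigma(\tau)^2$. Also $\delta+1\le K\sigma(u)/u$.

Dividing (1) by $\sigma(u)$ yields
$$c\,\theta^{(3-a)/2}\le K(\theta+\theta^2+W).$$
As $(3-a)/2<1$, a small constant $\theta$ gives $W\ge c$. ∎

### 5.5 Proof of Theorem 3(b)

For $m=1$, apply Theorem 1(b), leaving some servers unused if necessary. Let $m\ge2$. By lowering $\gamma'$, we may assume $\gamma'<\Gamma(0)<1/2$.

#### Labels and time scales

Let $v^*\in(0,v_\kappa)$ solve $\Gamma(v^*)=\gamma'$. Then $1-(a-1)v^*=a-1+(3-a)\gamma'>\gamma'$. Choose $\mu\in(0,1)$ with $\mu v_\kappa$ slightly above $v^*$, so that
$$0<\Gamma(\mu v_\kappa)<\gamma'<1-(a-1)\mu v_\kappa .$$

Distribute the cutoffs $N^{\mu v_1},\dots,N^{\mu v_\kappa}$ among the classes, $m-1$ to each. Number the $\nu=Cm$ types in increasing order of their left endpoints $x_j$. Since $\mu<1$, we have $\log_Nx_{j+1}<\Phi(\log_Nx_j)$. Moreover,
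$$\lambda_j\asymp Nx_j^{-a},\qquad d_j\asymp x_j,\qquad R_j\asymp Nx_j^{1-a},$$
and $D_j$ has density of order $x_j^au^{-a-1}$ on its interval.

Set $\Delta=N^{\gamma'}/(3\sum_jn_j)$ and $Y=N^{1/(a-1)}$, so that $\sigma(Y)=Y$. Define $\tau_j$ by $\sigma(\tau_j)=N^{1-3\varepsilon}x_j$. For a small fixed $\varepsilon>0$, (6) and the inequalities above give
$$N^{4\varepsilon}=o(\Delta),\qquad\Delta=o(R_j),\qquad x_j,\tau_j=o(Y),\qquad N^\varepsilon\sigma(\tau_\nu)/\tau_\nu=o(\Delta),\tag{7}$$
$$N^\varepsilon\sigma(\tau_j)/\tau_j^2=o(\lambda_{j+1}),\qquad N^\varepsilon\sigma(\tau_j)/\tau_j=o(R_{j+1})\qquad(j<\nu).\tag{8}$$
The second relation in (8) follows from the first when $\tau_j\le x_{j+1}$. Otherwise it follows from $\sigma(\tau_j)/\tau_j\le K\sqrt{R_{j+1}}$.

Let $F_j$ be the distribution function of $\min(D_j,Y)$, and let $\bar F_j=1-F_j$. Fix an integer constant $\Lambda$ such that $\sum_{i\ge\Lambda}\bar F_j(ix_j)\le1/10$ for all $j$. On $[x_j,(\Lambda+2)x_j]$, the density of $F_j$ is at least $c/x_j$.

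#### The policy

Let $S_l$ and $X_l$ be the start and service times of the successive type-$j$ jobs. The scheduler can observe
$$M_j(t)=\sum_{S_l\le t}\big[\mathbf 1\{\min(X_l,Y)>t-S_l\}-\bar F_j(t-S_l)\big].$$
Let $\Xi_j=\sum_{i\le j}n_iM_i$ and $y_0=y_\nu=0$. For $1\le j<\nu$, let
$$y_j(t)=\frac1{\tau_j^2}\int_0^{\tau_j}\!\!\int_0^{\tau_j}\Xi_j(t-u-u')\,du\,du' .$$

**Definition 1 (Filtered Splitting).** The quota $q_j(t)$ is
$$R_j+\Delta+\frac{y_j(t)-y_{j-1}(t)}{n_j},$$
clipped to $[0.9R_j,1.1R_j]$. The oldest waiting type-$j$ job starts as soon as both of the following hold:

1. $B_j\le q_j$.
2. Its start preserves the inequality $\sum_in_i\max(B_i,\lceil0.9R_i\rceil)\le N$.

Ties between types are broken by index.

**Property 1.** The following hold at all times.

(i) $B_j\le2R_j$, and at most $2R_j$ type-$j$ jobs start in any interval of length $x_j$.

(ii) If $Q_j>0$, then $B_j\ge0.9R_j$.

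(iii) $\sum_{S_l\le t}\bar F_j(t-S_l)\le KR_j$ and $|M_j|\le KR_j$.

Part (i) follows from the clipping and from $D_j>x_j$. Part (ii) holds because neither rule blocks a start when $B_j<0.9R_j$. Part (iii) follows from (i).

We also record what the filter does. Let $1\le j<\nu$, and suppose that $|\int_I\Xi_j|\le\Sigma$ for every interval $I\subseteq[s-2\tau_j,t]$ of length at most $2\tau_j$. Then
$$|y_j|\le\frac\Sigma{\tau_j}\ \text{ and }\ |y_j'|\le\frac{2\Sigma}{\tau_j^2}\ \text{ on }[s,t],\qquad\Big|\int_s^t(\Xi_j-y_j)\Big|\le2\Sigma.\tag{9}$$
Indeed, $\tau_jy_j$ is an average of such integrals, and $\tau_j^2y_j'$ is a difference of two. The last integral is the average of $\int_{t-u-u'}^t\Xi_j-\int_{s-u-u'}^s\Xi_j$ over $u,u'\in[0,\tau_j]$. By Property 1, $\Sigma=KNY$ is always valid.

#### The queue equation

Let $A_j$ count the type-$j$ arrivals, and put
$$P_j(t)=\int_0^t\bar F_j(t-u)\,A_j(du)-R_j .$$
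Let $U_j(t)$ count the type-$j$ jobs in service that have run for at least $Y$. Then $B_j(t)=U_j(t)+M_j(t)+\sum_{S_l\le t}\bar F_j(t-S_l)$. The number of starts is $A_j-Q_j$, so integration by parts gives
$$Z_j(t):=Q_j(t)-\int Q_j(t-u)\,F_j(du)=R_j+P_j(t)+M_j(t)+U_j(t)-B_j(t).\tag{10}$$

Define $L_j(t)=\int_0^Y\bar F_j(u)Q_j(t-u)\,du$. Then
$$L_j(t)-L_j(s)=\int_s^tZ_j,\qquad\int_{t-x_j}^tQ_j\le L_j(t).\tag{11}$$
It therefore suffices to prove that $\mathbb EL_j(t)\le KN^{1-2\varepsilon}x_j$ for all large $t$.

#### Concentration

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every fixed $p$, uniformly in time. For each type $j$, divide time into *cells* of length $N^\varepsilon/\lambda_j=o(x_j)$.

Call a time window *regular* if the following hold for every type, every time $t$ in the window and every subinterval $I$.

- **(R1)** $|M_j(t)|+|P_j(t)|\le N^\varepsilon\sqrt{R_j}$.
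- **(R2)** $|\int_IM_j|\le N^\varepsilon\sigma(|I|)$.
- **(R3)** $\int_IP_j\le\Delta|I|/4+N^{1-2\varepsilon}x_j$.
- **(R4)** If $I$ is a cell, at least $\sum_lF_j\big((I-S_l)\cap[0,Y)\big)-N^{3\varepsilon/4}$ type-$j$ jobs depart in $I$.

**Lemma 5.** A window that begins at $t_0\ge2Y$ and has length $N^{O(1)}$ is regular w.o.p., conditionally on the history up to $t_0-2Y$.

*Proof.* Only arrivals and starts after $t_0-Y$ enter the relevant sums. For any deterministic $\phi$, the terms $\phi(S_l,X_l)$ become martingale differences once they are centered over $X_l$. We apply Lemma 1 at times and endpoints on a grid of mesh $N^{-2}$, and take a union bound.

For (R1), the terms are bounded by 1 and the variances by $KR_j$. Also $-K\le\mathbb EP_j(t)\le0$. So (R1) holds on the grid with $N^{\varepsilon/2}$ in place of $N^\varepsilon$.

Between grid points, $M_j$ is $\sum_lF_j(t-S_l)$ minus a nondecreasing function. By Property 1(i), this sum grows by at most $K$ per grid step. Likewise, $P_j$ is $A_j$ minus a nondecreasing function, and w.o.p. $A_j$ grows by at most $N^{\varepsilon/2}$ per step. Thus (R1) holds at all times with $KN^{\varepsilon/2}$ in place of $N^\varepsilon$. This proves (R2) for $|I|\le x_j$, and it makes grid errors in the remaining integrals negligible.

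For (R2) with $u=|I|\ge x_j$, take $\phi(s,D)=|I\cap[s,s+\min(D,Y))|$, which is at most $\min(u,Y)\le\sigma(u)$. Group the starts into blocks of length $u$, going backward from the end of $I$. Each block holds at most $4R_ju/x_j$ starts. A start in the $i$th block has $\mathbb E\phi^2\le Ku^2(x_j/(iu))^a$. The total variance is therefore at most
$$KR_jx_j^{a-1}u^{3-a}\sum_{i\ge1}i^{-a}\le K\sigma(u)^2.\tag{12}$$

For (R3), the mean is nonpositive, the terms are at most $d_j$, and the variance is at most $KR_jx_j|I|$. The square of the bound in (R3) is at least $\Delta|I|N^{1-2\varepsilon}x_j$. By (7), the exponent in Lemma 1 is at least $N^\varepsilon$.

For (R4), the terms are indicators, and their conditional means sum to at most $KN^\varepsilon$. ∎

Next, let $U^*(t)$ count the jobs of all types that are longer than $Y$ and are in service at some time in $[t-6Y,t]$. By Property 1(i), the conditional means of its indicator terms sum to at most $KNY^{1-a}=K$. Hence $U^*(t)\le N^\varepsilon$ w.o.p.

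For an interval $I$ with $|I|\ge Y^2$, a job contributes at most $|I\cap[S_l,S_l+7X_l)|$ to $\int_IU^*$. The conditional means sum to at most $K|I|$, and the variance bound (12) applies again. Since $\sigma(|I|)^2/|I|^2\le|I|^{-(a-1)/2}$, the second bound of Lemma 1 gives, for every fixed $p$,
$$\mathbb P\Big(\int_IU^*>K_p|I|\Big)\le K_p|I|^{-p}.\tag{13}$$

#### Occupancies follow the quotas

**Lemma 6.** If $[t-6Y,t]$ is regular, then no quota is clipped at $t$, and
$$B_j(t)\le q_j(t)+\Delta+KU^*(t).$$
If moreover $Q_j(t)>0$, then $B_j(t)\ge q_j(t)-KU^*(t)$.

*Proof.* By (R2), we may use (9) with $\Sigma=KN^\varepsilon\sigma(\tau_j)$. By (7) and (8), no quota is clipped on $[t-4Y,t]$, and there $q_j=(1+o(1))R_j$ and $|q_j'|=o(\lambda_j)$.

The upper bound is trivial if $U^*(t)>R_j/10$, so assume otherwise. For $s\in[t-4Y,t]$, we claim that
$$\sum_{S_l\le s}\bar F_j(s-S_l)=B_j(s)-U_j(s)-M_j(s)\ge0.7R_j .$$
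If $Q_j(s)>0$, this follows from Property 1(ii) and (R1). If $Q_j(s)=0$, then $Z_j(s)\le0$, and it follows from (10) and (R1).

Starts before $s-\Lambda x_j$ contribute at most $0.2R_j$ to this sum. So at least $R_j/2$ jobs start in $[s-\Lambda x_j,s]$. By the density lower bound, the sum in (R4) is at least $cN^\varepsilon$ for a cell beginning at $s+x_j$. Consequently, every interval $(u,t]\subseteq[t-Y,t]$ contains at least $c\lambda_j(t-u)-KN^\varepsilon$ type-$j$ departures.

For $u=t-Y$, this exceeds $2R_j$, so some type-$j$ job starts in $[t-Y,t]$. Let $u$ be the last such start. Then $B_j(u)\le q_j(u)+1$, and
$$B_j(t)\le q_j(t)+1+o(\lambda_j)(t-u)-c\lambda_j(t-u)+KN^\varepsilon\le q_j(t)+\Delta .$$

For the lower bound, suppose that $Q_j(t)>0$ and $B_j(t)\le q_j(t)$. Then rule 2 blocks a start. The unclipped quotas satisfy $\sum_in_iq_i=N-\delta+\Delta\sum_in_i$. Applying the upper bound to the other types gives
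$$n_j(B_j+1)>N-\sum_{i\ne j}n_i(q_i+\Delta+KU^*)\ge n_jq_j+\delta-2\Delta\sum_in_i-KU^* .$$
The claim follows from $\delta\ge3\Delta\sum_in_i$. ∎

Let $\chi(t)=0$ if $t\ge8Y$ and $[t-6Y,t]$ is regular, and let $\chi(t)=1$ at all other $t\ge0$. Whenever $Q_j>0$, Lemma 6 and (10) give
$$Z_j\le-\Delta+P_j+\frac{(\Xi_j-y_j)-(\Xi_{j-1}-y_{j-1})}{n_j}+KU^*+KN\chi .\tag{14}$$
When $\chi=1$, this follows from Property 1 alone.

#### Long busy periods are rare

Let $\Theta_j(t)=t-\sup\{s\le t:Q_j(s)=0\}$. At $s=t-\Theta_j(t)$, we have $Q_j(s)\le1$. By Property 1(i), $Q_j\le KNY$ on $[s-Y,s]$. Hence
$$L_j(s)\le KNY^2,\qquad L_j(t)\le KNY^2+Y\big(A_j(t)-A_j(s)\big).\tag{15}$$

**Lemma 7.** Let $H=(NY)^3$. For every fixed $p$, all $t$ and all $\ell\ge H$, we have $\mathbb P(\Theta_j(t)\ge\ell)\le K_p\ell^{-p}$.

*Proof.* By dyadic summation, it suffices to bound the probability that $\Theta_j(t)\in[\ell,2\ell)$. Let $I=[t-2\ell,t]$. Each of the following three bounds fails with probability at most $K_p\ell^{-p}$.

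First, $\int_IU^*\le K_p\ell$, by (13).

Second, $\int_s^tP_i\le2\ell$ and $\int_s^tM_i\le2\ell$ for all types $i$ and all $s\in I$. For integer $t-s$, use Lemma 1 with threshold $\ell$, terms at most $Y$ and variance at most $KNY^2\ell$. Other values of $s$ add at most $KN$, because $P_i,M_i\ge-KN$.

Third, $\int_I\chi\le\ell/N$. To see this, sum $\chi$ over an arithmetic progression in $I$ with step $8Y$. By Lemma 5 and successive conditioning, the exponential of this sum has mean at most $\exp(1+2\ell/(N^2Y))$. Averaging over the offset of the progression, Jensen's inequality gives the same bound for $\exp(\frac1{8Y}\int_I\chi)$. By Markov's inequality, the failure probability is at most $K\exp(-c\ell/(NY))$.

Now suppose that all three bounds hold and $\Theta_j(t)\in[\ell,2\ell)$. Integrate (14) from $t-\Theta_j(t)$ to $t$, using (9) with $\Sigma=KNY$. By (11) and (15),
$$0\le L_j(t)\le KNY^2-\Delta\ell+K_p\ell .$$
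This is impossible, because $\Delta\to\infty$. ∎

#### Completion of the proof

Fix $t\ge3NH$. Let $\mathcal E$ be the event that $[t-2NH,t]$ is regular, and that $U^*\le2N^\varepsilon$ and $\Theta_j\le H+1$ throughout this window. It holds w.o.p., by Lemmas 5 and 7, the bound on $U^*$, and a union bound over integer times.

Work on $\mathcal E$. By (R1), $|q_j-R_j|\le KN^{1/2+\varepsilon}$ on $[t-2NH+6Y,t]$. Recall that $Z_j\le0$ when $Q_j=0$. On the same interval, Lemma 6 and (10) then give
$$|Z_j|\le\eta:=KN^{1/2+\varepsilon}.$$

Take $t'\in[t-NH,t]$, and let $s=t'-\Theta_j(t')$. We integrate (14) over $(s,t')$ and bound its terms as follows.

- The term $P_j$ is bounded by (R3).
- For $i\le j$ with $1\le i<\nu$, (9) and (R2) bound the absolute value of $\int(\Xi_i-y_i)$ by $KN^{1-2\varepsilon}x_j$.
- If $j=\nu$, then (R2), (7) and $\sigma(u)\le\sigma(\tau_\nu)(1+u/\tau_\nu)$ bound $\int\Xi_\nu$ by $KN^{1-2\varepsilon}x_\nu+o(\Delta)(t'-s)$.
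- Finally, $U^*=o(\Delta)$ and $\chi=0$.

The drift $-\Delta$ absorbs every term proportional to $t'-s$, so
$$L_j(t')\le L_j(s)+KN^{1-2\varepsilon}x_j.\tag{16}$$

We now improve the bound (15) on $L_j(s)$. Since $Q_j(s)\le1$ and $Z_j(s)\ge-\eta$, we have $\int Q_j(s-u)\,F_j(du)\le\eta+1$. The density lower bound gives
$$\int_{x_j}^{(\Lambda+1)x_j}Q_j(s-u)\,du\le Kx_j\eta .$$
Split the integral defining $L_j(s-x_j)$ at $\Lambda x_j$, and apply (11) to each later block of length $x_j$. This gives
$$L_j(s)\le x_j\eta+L_j(s-x_j)\le Kx_j\eta+\sum_{i\ge\Lambda}\bar F_j(ix_j)\,L_j\big(s-(i+1)x_j\big).$$
Terms with $ix_j\ge Y$ vanish. Combining this with (16), we obtain
$$L_j(t')\le KN^{1-2\varepsilon}x_j+\frac1{10}\sup_{[t'-2H,\,t']}L_j .$$
By (15) and (16), $L_j\le KNY^2$ on $[t-NH,t]$. Iterating the last inequality $\lfloor N/2\rfloor$ times gives $L_j(t)\le KN^{1-2\varepsilon}x_j$ on $\mathcal E$.

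It remains to treat the complement of $\mathcal E$. Split (15) according to the dyadic range of $\Theta_j(t)$, and apply Cauchy–Schwarz with Lemma 7 and the fourth moment of a Poisson variable. This gives $\mathbb E[L_j(t)^2]\le N^{O(1)}$, uniformly in $t$. Hence $\mathbb E[L_j(t);\mathcal E^c]=o(1)$.

Therefore $\mathbb EL_j(t)\le KN^{1-2\varepsilon}x_j$, and (11) gives $W\le KN^{-2\varepsilon}\to0$. ∎

## 6 Conclusion

For Pareto-type service times with infinite variance, the value of size information depends on how the servers are shared. Balanced size intervals with last cutoff at most $\delta^{1/(a-1)}$ do not lower the zero-wait exponent. Unbalanced static partitions lower it geometrically in the number of labels. Moving quotas bring it to zero with finitely many labels, although the number required diverges as the tail index approaches one.

Our constructions use the arrival rate and the service laws, whereas Balanced Splitting needs only the relative demands. We do not know whether the same exponents can be reached with less knowledge. Theorem 3 also leaves open whether $\delta/N^\gamma\to\infty$ suffices when $\gamma>0$ and $m\ge2$.
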